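\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{auxtheorem}{Theorem}
\renewcommand{\thelemma}{B\arabic{lemma}}
\renewcommand{\theauxtheorem}{B\arabic{auxtheorem}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\Cb}{\overline{C}}
\allowdisplaybreaks

\begin{document}

\title{Dependence in Idiosyncratic Volatility:\\
A Short Proof of the Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the stable central limit theorem of Kalnina
and Tewou for quadratic covariations between nonlinear functions of a spot
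covariance matrix, with jumps in prices and in volatility. We write the errors
of spot covariance estimates as integrals against one continuous
semimartingale. It\^o's formula shows that their first four conditional moments
are asymptotically Gaussian. This single fact removes the nonlinear terms,
makes the convergence stable, and gives the asymptotic variance. Both jump
truncations are handled path by path. The only limit theorem we quote is the
stable central limit theorem for Brownian integrals. The proof also weakens the
hypotheses: the functions need two continuous derivatives, the volatility of
volatility need only be locally bounded, and the thresholds may be chosen from
wider ranges.
\end{abstract}

\section{Introduction}

The idiosyncratic volatilities of different stocks tend to move together. Each
is a nonlinear function of the spot covariance matrix $C$ of stocks and return
factors, so their comovement is measured by a continuous quadratic covariation
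$[H(C),G(C)]^c_T$. The matrix $C$ has to be estimated from returns, and the
estimation error is as large as the movements one wants to measure.

\citet{KT}, henceforth KT, construct two bias-corrected estimators of this
covariation. Their main result, Theorem~1, is a joint stable central limit
theorem at rate $\Delta_n^{-1/4}$, where $\Delta_n$ is the sampling interval.
Its proof is long for two reasons. The cubic terms in the Taylor expansion of
the estimators have exactly the order of the limit, and KT bound their
conditional means by expanding triple sums of increments case by case (their
Lemma~B5). The quadratic term is a triple sum with random weights, which they
bring to martingale form by a chain of rearrangements and approximations (their
Theorem~B5 and Lemma~B6). The argument also calls on a central limit theorem of
\citet{JR} for integrated functionals of volatility.

This paper proves the whole theorem without those steps. The main tool is that,
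for a continuous martingale $\xi$ with enough moments,
\begin{equation}\label{eq:hermite}
\xi,\qquad \xi^2-\br{\xi},\qquad \xi^3-3\xi\br{\xi},\qquad
\xi^4-6\xi^2\br{\xi}+3\br{\xi}^2
\end{equation}
are martingales. If the final value of $\br{\xi}$ is nearly known at the start,
the first four moments of $\xi$ are therefore nearly Gaussian. We check this
condition once, for all the local errors that occur. Third moments then remove
the cubic terms and give asymptotic orthogonality to the driving Brownian
motion. Fourth moments give the variance.

The quadratic term needs no rearrangement, because we center each squared
increment at its own bracket. What remains is already a Brownian integral,
however the windows overlap, and the brackets add up to the estimand plus the
bias correction. The volatility of volatility is not discretized in this step.
For this reason we can drop KT's assumption that it is a continuous It\^o
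semimartingale.

Our argument is related to several earlier ones. The closest result before KT
is that of \citet{Vetter}, for one asset, $H(x)=G(x)=x$, and no jumps; see also
\citet[Section~8.3]{AJ}. We start from his It\^o decomposition of the spot
estimator, and the constants in the variance go back to him. The step and
triangular weights below appear in \citet{JR} and in KT. \citet{MZ} and
\citet{SMZ} study rolling second differences of integrated processes by
martingale methods. \citet{LLZ} allow for price jumps and noise in the
univariate problem. \citet{Liu} obtains minimax rates under jumps of infinite
variation, and notes that averaging over shifted blocks relaxes the time
regularity needed for those rates. We know of no proof of the multivariate
nonlinear theorem other than KT's.

The individual tools are classical. The processes in \eqref{eq:hermite} are the
Hermite martingales \citep[Chapter~IV]{RY}, and the resulting moment relations
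are Bartlett identities in the sense of \citet{Mykland}. Writing the error of
realized covariance as a stochastic integral is standard \citep{JP}. The
pathwise view of truncation follows \citet{Mancini}, and the reduction to
compactly supported $H$ and $G$ is the spatial localization of \citet{LTT},
which KT also use. Our contribution is to combine them so that the
combinatorial part of the proof disappears.

Section~\ref{sec:model} sets out the model, Section~\ref{sec:est} the
estimators, and Section~\ref{sec:asy} the theorem. Section~\ref{sec:concl}
concludes. The complete proof is in the Appendix.

\section{Model and Quantities of Interest}\label{sec:model}

On a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, the
$d$-dimensional log price $Y$ and its spot covariance matrix
$C=\sigma\sigma^\top$ satisfy
\begin{align*}
Y_t&=X_t+\int_0^t\!\!\int_E\delta(s,z)\,\mu(ds,dz), &
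X_t&=Y_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dW_s,\\
C_t&=C^c_t+J^\sigma_t, &
C^c_t&=C_0+\int_0^t\widetilde b_s\,ds+\int_0^t\widetilde\sigma_s\,dW_s .
\end{align*}
Here $W$ is a multivariate Brownian motion, $\mu$ is a Poisson random measure
with $\sigma$-finite intensity $dt\otimes\pi(dz)$, and $J^\sigma$ is the sum of
the jumps of $C$. The function $\delta$ is predictable, and the other
coefficients are progressively measurable.

We read $d\times d$ matrices as vectors in $\R^{d^2}$, with the Euclidean norm,
whenever we take gradients or brackets. The volatility of volatility
$\Cb_t=\widetilde\sigma_t\widetilde\sigma_t^\top$ is then a $d^2\times d^2$
matrix. Let $\mathcal M_d$ be the set of positive definite $d\times d$
matrices. Throughout, $H$ and $G$ are twice continuously differentiable real
functions on a neighborhood of $\mathcal M_d$, and
\[
\Lambda=\tfrac12\big(\nabla H\,\nabla G^\top+\nabla G\,\nabla H^\top\big).
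\]
By It\^o's formula, the quantity of interest is
\[
\Theta=[H(C),G(C)]^c_T=\int_0^T\tr\big(\Lambda(C_t)\Cb_t\big)\,dt .
\]
For example, let $Y$ consist of two stocks and the market. Then
$H(x)=x_{11}-x_{13}x_{31}/x_{33}$ and $G(x)=x_{22}-x_{23}x_{32}/x_{33}$ give
the idiosyncratic volatilities of the two stocks.

\section{Estimation}\label{sec:est}

We recall KT's estimators in matrix notation. Let
$\Delta^n_jY=Y_{j\Delta_n}-Y_{(j-1)\Delta_n}$. For an integer $k_n$ and
thresholds $u_n$ and $u_n'$, put
\[
\Ch_i=\frac1{k_n\Delta_n}\sum_{j=i}^{i+k_n-1}
(\Delta^n_jY)(\Delta^n_jY)^\top1_{\{\|\Delta^n_jY\|\le u_n\}},
\qquad
A_i=\big\{\|\Ch_{i+k_n}-\Ch_{i-k_n}\|<u_n'\big\}.
\]
The bias correction uses the $d^2\times d^2$ matrix $Q(x)$ and the scalar
$B(x)$ given by
\[
Q(x)^{ab,a'b'}=x_{aa'}x_{bb'}+x_{ab'}x_{ba'},\qquad
B(x)=\tr\big(\Lambda(x)Q(x)\big).
\]
With $I=\{k_n+1,\dots,[T/\Delta_n]-3k_n+1\}$, both estimators have the form
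\begin{equation}\label{eq:est}
\widehat\Theta=\frac3{2k_n}\sum_{i\in I}
\Phi(\Ch_i,\Ch_{i+k_n})\,1_{A_i\cap A_{i+k_n}},
\end{equation}
where $\Phi$ is one of
\begin{align*}
\Phi^{AN}(x,x')&=\big(H(x')-H(x)\big)\big(G(x')-G(x)\big)-\frac2{k_n}B(x),\\
\Phi^{LIN}(x,x')&=(x'-x)^\top\Lambda(x)(x'-x)-\frac2{k_n}B(x).
\end{align*}

\section{Asymptotic Properties}\label{sec:asy}

We state the assumption and the theorem, and then check that the theorem
contains KT's.

\subsection{Assumptions}

\begin{assumption}\label{ass}
The process $C$ has finitely many jumps on bounded intervals. There are
$r\in[0,1/2)$, stopping times $\tau_m\uparrow\infty$, convex compact sets
$\mathcal K_m\subset\mathcal M_d$, and functions $\Gamma_m$ with
$\int_E\Gamma_m^r\,d\pi<\infty$, such that $C_t\in\mathcal K_m$ and
$\|\delta(t,z)\|\wedge1\le\Gamma_m(z)$ for $t\le\tau_m$. The processes $b$,
$\widetilde b$ and $\widetilde\sigma$ are bounded on each $[0,\tau_m)$.
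\end{assumption}

This is KT's Assumption~1, with the local boundedness of the coefficients
written out; they use it from the start of their Appendix~A. We do not impose
their Assumption~2, under which $\widetilde\sigma$ is a continuous It\^o
semimartingale.

\subsection{Asymptotic Distribution}

Take pairs $(H_q,G_q)$, $q=1,\dots,\kappa$, as in Section~\ref{sec:model}. Let
$\Lambda_q$, $\Theta_q$ and $\widehat\Theta_q$ be the corresponding objects,
with either choice of $\Phi$.

\begin{theorem}\label{thm:clt}
Let Assumption~\ref{ass} hold. Let $\Delta_n\to0$,
$k_n\sqrt{\Delta_n}\to\theta\in(0,\infty)$, $u_n\asymp\Delta_n^{\varpi}$ and
$u_n'\asymp\Delta_n^{\varpi'}$, where
\begin{equation}\label{eq:rates}
\frac3{4(2-r)}<\varpi<\frac12,\qquad 0<\varpi'<\frac14 .
\end{equation}
Then $\Delta_n^{-1/4}(\widehat\Theta_q-\Theta_q)_{q\le\kappa}$ converges stably
in law to the mixed normal distribution $MN(0,\Sigma_T)$, where
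\begin{equation}\label{eq:Sigma}
\Sigma^{q,q'}_t=\int_0^t\Big[
\frac{12}{\theta^3}\tr(\Lambda_qQ\Lambda_{q'}Q)
+\frac{151\theta}{70}\tr(\Lambda_q\Cb_s\Lambda_{q'}\Cb_s)
+\frac6\theta\tr(\Lambda_qQ\Lambda_{q'}\Cb_s)\Big]ds,
\end{equation}
and $\Lambda_q$, $\Lambda_{q'}$ and $Q$ are evaluated at $C_s$.
\end{theorem}

\textbf{Remark 1:} KT's hypotheses imply ours. Their functions are three times
differentiable, and they require $0<\varpi'<\min(\frac12-r,\frac18)$ and
$\frac{2\varpi'+9}{4(5-r)}<\varpi<\frac12$. These conditions give
\eqref{eq:rates}, since $\frac9{5-r}>\frac3{2-r}$ for $r<\frac12$.

\textbf{Remark 2:} The three terms in \eqref{eq:Sigma} are KT's $\Sigma^{(1)}$,
$\Sigma^{(2)}$ and $\Sigma^{(3)}$, in that order. Indeed, let Greek letters run
over pairs of indices. For symmetric matrices $R$ and $S$,
\begin{multline*}
4\tr(\Lambda_qR\Lambda_{q'}S)=\sum_{\alpha,\beta,\alpha',\beta'}
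\partial_\alpha H_q\,\partial_\beta G_q\,
\partial_{\alpha'}H_{q'}\,\partial_{\beta'}G_{q'}\\
\times\big(R^{\alpha\alpha'}S^{\beta\beta'}+R^{\beta\beta'}S^{\alpha\alpha'}
+R^{\alpha\beta'}S^{\beta\alpha'}+R^{\beta\alpha'}S^{\alpha\beta'}\big).
\end{multline*}
Taking $(R,S)=(Q,Q)$, $(\Cb,\Cb)$ and $(Q,\Cb)$ gives their sums, with the
constants $6/\theta^3$, $151\theta/140$ and $3/(2\theta)$.

\section{Conclusion}\label{sec:concl}

KT's central limit theorem follows from one local property: over a short
window, the sampling error and the volatility have nearly constant drift and
bracket densities. It\^o's formula turns this property into Gaussian moments,
and the rest is averaging. The argument covers both estimators and both kinds
of jumps, under weaker conditions than the original. We have not revisited KT's
separate result on estimating $\Sigma_T$.

\begin{thebibliography}{99}\small
\bibitem[A\"it-Sahalia and Jacod(2014)]{AJ}
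A\"it-Sahalia, Y., and J. Jacod (2014): \emph{High-Frequency Financial
Econometrics}. Princeton University Press.

\bibitem[Isserlis(1918)]{Isserlis}
Isserlis, L. (1918): ``On a formula for the product-moment coefficient of any
order of a normal frequency distribution in any number of variables,''
\emph{Biometrika}, 12, 134--139.

\bibitem[Jacod(1997)]{Jacod}
Jacod, J. (1997): ``On continuous conditional Gaussian martingales and stable
convergence in law,'' \emph{S\'eminaire de Probabilit\'es}, 31, 232--246.

\bibitem[Jacod and Protter(2012)]{JP}
Jacod, J., and P. Protter (2012): \emph{Discretization of Processes}. Springer.

\bibitem[Jacod and Rosenbaum(2015)]{JR}
Jacod, J., and M. Rosenbaum (2015): ``Estimation of volatility functionals: the
case of a $\sqrt n$ window,'' in \emph{Large Deviations and Asymptotic Methods
in Finance}. Springer. arXiv:1212.1997.

\bibitem[Jacod and Shiryaev(2003)]{JS}
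Jacod, J., and A. N. Shiryaev (2003): \emph{Limit Theorems for Stochastic
Processes}, 2nd ed. Springer.

\bibitem[Kalnina and Tewou(2024)]{KT}
Kalnina, I., and K. Tewou (2024): ``Cross-sectional dependence in idiosyncratic
volatility,'' arXiv:2408.13437, revised May 2025.

\bibitem[Li, Todorov, and Tauchen(2017)]{LTT}
Li, J., V. Todorov, and G. Tauchen (2017): ``Adaptive estimation of
continuous-time regression models using high-frequency data,'' \emph{Journal of
Econometrics}, 200, 36--47.

\bibitem[Li, Liu, and Zhang(2022)]{LLZ}
Li, Y., G. Liu, and Z. Zhang (2022): ``Volatility of volatility: estimation and
tests based on noisy high frequency data with jumps,'' \emph{Journal of
Econometrics}, 229, 422--451.

\bibitem[Liu(2026)]{Liu}
Liu, Y. (2026): ``Volatility of volatility and leverage under
infinite-variation jumps: a square-root law,'' arXiv:2612.00542.

\bibitem[Mancini(2009)]{Mancini}
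Mancini, C. (2009): ``Non-parametric threshold estimation for models with
stochastic diffusion coefficient and jumps,'' \emph{Scandinavian Journal of
Statistics}, 36, 270--296.

\bibitem[Mykland(1994)]{Mykland}
Mykland, P. A. (1994): ``Bartlett type identities for martingales,''
\emph{Annals of Statistics}, 22, 21--38.

\bibitem[Mykland and Zhang(2017)]{MZ}
Mykland, P. A., and L. Zhang (2017): ``Assessment of uncertainty in high
frequency data: the observed asymptotic variance,'' \emph{Econometrica}, 85,
197--231.

\bibitem[Revuz and Yor(1999)]{RY}
Revuz, D., and M. Yor (1999): \emph{Continuous Martingales and Brownian
Motion}, 3rd ed. Springer.

\bibitem[Stoltenberg, Mykland, and Zhang(2022)]{SMZ}
Stoltenberg, E. A., P. A. Mykland, and L. Zhang (2022): ``A CLT for second
difference estimators with an application to volatility and intensity,''
\emph{Annals of Statistics}, 50(4). arXiv:1903.09873.

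\bibitem[Vetter(2015)]{Vetter}
Vetter, M. (2015): ``Estimation of integrated volatility of volatility with
applications to goodness-of-fit testing,'' \emph{Bernoulli}, 21, 2393--2418.
\end{thebibliography}

\clearpage
\appendix
\numberwithin{equation}{section}
{\noindent\textbf{\LARGE Appendix}}
\medskip

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:aux} states the
auxiliary results. Theorem~\ref{thm:clt} is deduced from them in
Section~\ref{sec:main}, and they are proved in Section~\ref{sec:proofs}.

\section{Notation for Proofs}\label{sec:notation}

We write $\Delta=\Delta_n$ and $k=k_n$, and use $K$ for constants that do not
depend on $n$. Put
\[
h=k\Delta,\qquad t_i=(i-1)\Delta,\qquad \E_i=\E(\,\cdot\mid\mathcal F_{t_i}).
\]
We call $(t_j,t_{j+1}]$ cell $j$. The estimate $\Ch_i$ uses the window
$(t_i,t_i+h]$. Since $h\asymp1/k\asymp\sqrt\Delta$, errors of order
$o_p(\sqrt h)$ in $\widehat\Theta$ are negligible.

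\paragraph{Localization.}
From time $\tau_m$ on, freeze $\sigma$ and $C$ and set $b$, $\widetilde b$ and
$\widetilde\sigma$ to zero. This changes nothing on $\{\tau_m>T\}$. So we may
assume that $b,\sigma,\widetilde b,\widetilde\sigma$ are bounded and that $C$
stays in a convex compact set $\mathcal K\subset\mathcal M_d$.

By \eqref{eq:unif} below, whose proof does not involve $H$ or $G$, all the
$\Ch_i$ lie in any given neighborhood of $\mathcal K$ with probability tending
to one. Multiplying by a smooth cutoff, we may therefore take $H$ and $G$ to be
compactly supported $C^2$ functions on $\R^{d^2}$. Then $\Lambda$ and $B$ are
compactly supported $C^1$ functions.

\paragraph{Orders of magnitude.}
Let $i(t)$ be the cell that contains $t$. For an array $(\zeta_i)_{i\ge1}$
depending on $n$, write $\zeta_i=O_*(a_n)$ if
\[
\E\int_0^{T'}\|\zeta_{i(t)}/a_n\|^p\,dt
\]
is bounded in $n$ for all finite $p\ge1$ and $T'$. Write $\zeta_i=o_*(a_n)$ if
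all these integrals tend to zero. By the inequalities of H\"older, Jensen and
Minkowski, these orders multiply, and they are preserved by $\E_i$ and by
averaging over the shifts $i\mapsto i+j$, $0\le j\le4k$. A bounded array that
tends to zero in $\mathbb P\otimes dt$-measure on bounded time intervals is
$o_*(1)$.

For a bounded progressively measurable process $\gamma$ that does not depend on
$n$, let $\gamma_{[i]}=h^{-1}\int_{t_i-h}^{t_i}\gamma_s\,ds$, with $\gamma_s=0$
for $s<0$. This average is $\mathcal F_{t_i}$-measurable. On each path, almost
every $t$ is a Lebesgue point of $\gamma$ and a continuity point of $C$. At
such $t$ we have $\gamma_{[i(t)]}\to\gamma_t$ and $C_{t_{i(t)}}\to C_t$, and
the two left sides below tend to zero along $i=i(t)$. Hence
\begin{equation}\label{eq:leb}
\frac1h\int_{t_i}^{t_i+4h}\|\gamma_s-\gamma_{[i]}\|^2ds=o_*(1),\qquad
\sup_{0\le s\le4h}\|C_{t_i+s}-C_{t_i}\|=o_*(1).
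\end{equation}

\paragraph{The sampling error as a process.}
For $s$ in cell $j$ let $y_s=X_s-X_{t_j}$, and define
\[
U_t=\frac1h\int_0^t\big(y_s\,dX_s^\top+dX_s\,y_s^\top\big),\qquad
\Ch'_i=\frac1h\sum_{j=i}^{i+k-1}(\Delta^n_jX)(\Delta^n_jX)^\top .
\]
It\^o's formula gives
\begin{equation}\label{eq:ito}
y_sy_s^\top=\int_{t_j}^sC_v\,dv+h(U_s-U_{t_j}),\qquad
\Ch'_i=\frac1h\int_{t_i}^{t_i+h}C_s\,ds+U_{t_i+h}-U_{t_i}.
\end{equation}
Stack $Z=(U,C^c,W)$ and write $Z=Z_0+D+M$, where $D$ is the drift part and $M$
is a stochastic integral with respect to $W$. The variable $y_s/h$ is bounded
in every $L^p$, uniformly in $s$ and $n$. Hence so are the drift and diffusion
coefficients of $Z$.

\paragraph{Kernels.}
A \emph{kernel} is a deterministic measurable function $F$ that vanishes
outside $(0,4]$, is bounded by $K$, and oscillates by at most $K/k$ on each
interval $(j/k,(j+1)/k]$. It may be matrix-valued and may depend on $n$.
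Products of kernels are kernels. For a process $V$ put
\[
V_i(F)=\int F\Big(\frac{s-t_i}h\Big)\,dV_s .
\]
By the Burkholder--Davis--Gundy (BDG) inequality, $M_i(F)=O_*(\sqrt h)$, even
with a supremum over the upper limit of integration. The total variations of
$D$ and $\br M$ on $[t_i,t_i+4h]$ are $O_*(h)$.

Let $f=1_{(1,2]}-1_{(0,1]}$ and $g(u)=\min(u,2-u)^+$. Define two kernels, whose
blocks act on $U$, $C^c$ and $W$, and the corresponding integrals:
\begin{align*}
F^\nu(u)&=1_{(0,1]}(u)\,\big(\mathrm{Id},\,(1-u)\mathrm{Id},\,0\big), &
\nu_i&=Z_i(F^\nu),\\
F^\lambda(u)&=\big(f(u)\mathrm{Id},\,g(u)\mathrm{Id},\,0\big), &
\lambda_i&=Z_i(F^\lambda).
\end{align*}
Both $\nu_i$ and $\lambda_i$ are $O_*(\sqrt h)$. Integrating by parts in
\eqref{eq:ito} shows that
\begin{equation}\label{eq:rep}
\Ch'_i=C_{t_i}+\nu_i\quad\text{and}\quad\Ch'_{i+k}-\Ch'_i=\lambda_i
\qquad\text{if $C$ has no jump in }(t_i,t_i+2h].
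\end{equation}
For every $i$, whether or not there is such a jump, we set
$\vartheta_i=\Phi(C_{t_i}+\nu_i,\,C_{t_i}+\nu_i+\lambda_i)$.

\paragraph{The leading martingales.}
With $\Lambda_i=\Lambda(C_{t_i})$, let
\begin{equation}\label{eq:psi}
\begin{split}
m_i(t)&=\int_0^tF^\lambda\Big(\frac{s-t_i}h\Big)dM_s,\\
\psi_i(t)&=m_i(t)^\top\Lambda_im_i(t)-\tr\big(\Lambda_i\br{m_i}_t\big)
=2\int_0^tm_i(s)^\top\Lambda_i\,dm_i(s).
\end{split}
\end{equation}
These processes move only on $[t_i,t_i+2h]$. When we omit the time argument
from them or from their brackets, we mean the terminal value.

\section{Auxiliary Lemmas and Theorems}\label{sec:aux}

The hypotheses of Theorem~\ref{thm:clt} and the localization are in force. The
first lemma lets us discard $O_p(k)$ terms of a sum, and replace the other
terms by their conditional means.

\begin{lemma}\label{lem:avg}
Let $\zeta_i=O_*(1)$.
\begin{enumerate}
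\item[(a)] $\max_{t_i\le T}\|\zeta_i\|=o_p(h^{-\varepsilon})$ for every
$\varepsilon>0$.
\item[(b)] If each $\zeta_i$ is $\mathcal F_{t_i+4h}$-measurable, then
$\Delta\sum_{i\in I,\,t_i\le t}(\zeta_i-\E_i\zeta_i)=o_p(1)$ for every $t$.
\end{enumerate}
\end{lemma}

The next two lemmas are the core of the proof. Let $c'_s$ be the density of the
bracket of $(C^c,W)$, so that its first diagonal block is $\Cb_s$. Define the
block diagonal matrix
\[
c_i=\operatorname{diag}\big(\theta^{-2}Q(C_{t_i}),\;c'_{[i]}\big).
\]
It is bounded, positive semidefinite and $\mathcal F_{t_i}$-measurable.

\begin{lemma}\label{lem:char}
For every scalar kernel $F$,
\[
D_i(F)=h\,(0,\widetilde b_{[i]},0)\int F(u)\,du+o_*(h),\qquad
\br M_i(F)=h\,c_i\int F(u)\,du+o_*(h).
\]
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $F$ be a matrix kernel and $v_i=\int F(u)c_iF(u)^\top du$. Let $P_i$ be
polynomials of degree at most four with uniformly bounded
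$\mathcal F_{t_i}$-measurable coefficients. Then
\[
\E_i\,P_i\big(M_i(F)/\sqrt h\big)=\int P_i\,dN(0,v_i)+o_*(1).
\]
In particular, the left side is $o_*(1)$ if the $P_i$ are odd.
\end{lemma}

Two approximations reduce either estimator to a martingale. The first removes
the jumps and the truncations. The second removes the nonlinearity and the
bias.

\begin{auxtheorem}\label{thm:trunc}
$\displaystyle\widehat\Theta=\frac3{2k}\sum_{i\in I}\vartheta_i+o_p(\sqrt h)$.
\end{auxtheorem}

\begin{auxtheorem}\label{thm:mart}
$\displaystyle\frac3{2k}\sum_{i\in I}\vartheta_i
=\Theta+\frac3{2k}\sum_{i\in I}\psi_i+o_p(\sqrt h)$.
\end{auxtheorem}

Finally, we quote a special case of \citet[Theorem~2-1]{Jacod}; see also
\citet[Theorem~IX.7.3]{JS}. Their condition on martingales orthogonal to $W$
holds automatically for integrals with respect to $W$.

\begin{auxtheorem}[Jacod]\label{thm:jacod}
Let $S^n$ be square-integrable $\R^\kappa$-valued martingales on $[0,T]$ that
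are stochastic integrals with respect to $W$, and let $\Sigma$ be a continuous
adapted process. Suppose that $\br{S^n,W}_t\to0$ and $\br{S^n}_t\to\Sigma_t$ in
probability for every $t\le T$. Then $S^n_T$ converges stably in law to
$MN(0,\Sigma_T)$.
\end{auxtheorem}

\section{Proof of Theorem \ref{thm:clt}}\label{sec:main}

By Theorems~\ref{thm:trunc} and~\ref{thm:mart},
$\Delta^{-1/4}(\widehat\Theta-\Theta)=S^n_T+o_p(1)$, where
\[
S^n_t=\frac{3}{2k\Delta^{1/4}}\sum_{i\in I}\psi_i(t).
\]
By \eqref{eq:psi}, this is a square-integrable integral with respect to $W$. We
check the two conditions of Theorem~\ref{thm:jacod} for the vector of these
martingales, $q=1,\dots,\kappa$. Now $S^n$ is linear in $\Lambda$, and
\eqref{eq:Sigma} is a symmetric bilinear form in $(\Lambda_q,\Lambda_{q'})$. By
polarization it suffices to treat one $S^n$, with $\Lambda$ a linear
combination of the $\Lambda_q$.

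Let $\phi_f(u)=\int f(v)f(v-u)\,dv$, define $\phi_g$ likewise, and put
\[
R_i(u)=\int F^\lambda(v)\,c_i\,F^\lambda(v-u)^\top dv
=\theta^{-2}\phi_f(u)\,Q(C_{t_i})+\phi_g(u)\,\Cb_{[i]}.
\]
For $0\le l\le2k$ we have $m_{i+l}=M_i(F^\lambda(\cdot-l/k))$, and
$\Lambda_{i+l}=\Lambda_i+o_*(1)$ by \eqref{eq:leb}. So Lemma~\ref{lem:char}
gives
\begin{equation}\label{eq:poly}
\psi_{i+l}=m_{i+l}^\top\Lambda_im_{i+l}-h\tr\big(\Lambda_iR_i(0)\big)+o_*(h).
\end{equation}
Kernels may depend on $n$, so \eqref{eq:poly} and \eqref{eq:cov} below hold
along every sequence $l=l_n$, that is, uniformly in $l$. By \eqref{eq:psi}, the
total variation of $\br{\psi_i,W}$ is $O_*(h^{3/2})$, and that of
$\br{\psi_i,\psi_{i+l}}$ is $O_*(h^2)$. Fix $t\le T$.

\emph{Step 1: the bracket with $W$.} We have
$(k\Delta^{1/4})^{-1}\asymp\Delta h^{-3/2}$. The $O(k)$ windows that contain
$t$ are negligible by Lemma~\ref{lem:avg}(a). Therefore
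\[
\br{S^n,W}_t=O(1)\,\Delta\sum_{i\in I,\,t_i\le t}h^{-3/2}\br{\psi_i,W}+o_p(1).
\]
Next, $\E_i\br{\psi_i,W}=\E_i[\psi_i\,(W_{t_i+2h}-W_{t_i})]$. By
\eqref{eq:poly}, this product divided by $h^{3/2}$ is, up to $o_*(1)$, an odd
polynomial in $(m_i,W_{t_i+2h}-W_{t_i})/\sqrt h$. Lemma~\ref{lem:gauss} shows
that $\E_i\br{\psi_i,W}=o_*(h^{3/2})$. Lemma~\ref{lem:avg}(b) then gives
$\br{S^n,W}_t=o_p(1)$.

\emph{Step 2: the variance.} Since $\br{\psi_i,\psi_{i+l}}=0$ for $l\ge2k$,
\[
\br{S^n}_t=\frac{9k\sqrt\Delta}4\;\Delta\sum_{i\in I,\,t_i\le t}\zeta_i+o_p(1),
\qquad
\zeta_i=\frac1{kh^2}\Big(\br{\psi_i}+2\sum_{l=1}^{2k}\br{\psi_i,\psi_{i+l}}\Big).
\]
The remainder again comes from $O(k)$ indices, near $t$ or at the end of $I$.
The array $\zeta_i$ is $O_*(1)$ and $\mathcal F_{t_i+4h}$-measurable.

Let $\xi,\xi'$ be centered jointly Gaussian vectors with a symmetric
cross-covariance matrix $R$. The formula of \citet{Isserlis} gives
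$\operatorname{Cov}(\xi^\top\Lambda\xi,\,\xi'^{\top}\Lambda\xi')
=2\tr((\Lambda R)^2)$ for any fixed symmetric $\Lambda$. By \eqref{eq:poly} and
Lemma~\ref{lem:gauss}, applied to $(m_i,m_{i+l})$,
\begin{equation}\label{eq:cov}
\E_i\br{\psi_i,\psi_{i+l}}=\E_i(\psi_i\psi_{i+l})
=2h^2\tr\big((\Lambda_iR_i(l/k))^2\big)+o_*(h^2).
\end{equation}
Summing over $l$ gives
$\E_i\zeta_i=4\int_0^2\tr((\Lambda_iR_i(u))^2)\,du+o_*(1)$. By
Lemma~\ref{lem:avg}(b) and bounded convergence,
\begin{equation}\label{eq:lim}
\br{S^n}_t\overset{\mathbb P}{\longrightarrow}
9\theta\int_0^t\!\!\int_0^2\tr\Big(\big[\Lambda(C_s)
\big(\theta^{-2}\phi_f(u)Q(C_s)+\phi_g(u)\Cb_s\big)\big]^2\Big)\,du\,ds .
\end{equation}
Direct integration gives
\[
\big(\phi_f(u),\phi_g(u)\big)=
\begin{cases}
\big(2-3u,\;\frac23-u^2+\frac12u^3\big),&0\le u\le1,\\[2pt]
\big(u-2,\;\frac16(2-u)^3\big),&1\le u\le2,
\end{cases}
\]
and hence
\[
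\int_0^2\phi_f^2=\frac43,\qquad\int_0^2\phi_g^2=\frac{151}{630},\qquad
\int_0^2\phi_f\phi_g=\frac13 .
\]
Expanding the square in \eqref{eq:lim} now yields the coefficients
$12/\theta^3$, $151\theta/70$ and $6/\theta$ of \eqref{eq:Sigma}.
Theorem~\ref{thm:jacod} completes the proof.\qed

\section{Proofs of Auxiliary Lemmas and Theorems}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:avg}}

For (a), bound the maximum by the sum to get
$\E\max_i\|\zeta_i\|^p\le K_p/\Delta$, and take $p>2/\varepsilon$. In (b),
summands more than $4k$ indices apart are orthogonal. So the second moment of
the expression is at most $Kk\Delta^2\sum_{i\in I}\E\|\zeta_i\|^2\le Kh$.\qed

\subsection{Proof of Lemma \ref{lem:char}}

We begin with two estimates, which are used again in Section~\ref{sec:mart}.
Let $V$ be a component of $X$ or $U$, and let $w_j$ be uniformly bounded
$\mathcal F_{t_j}$-measurable weights. Sum over the cells of a deterministic
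interval of length $\ell\le T$. Integration by parts and the BDG inequality
give
\begin{equation}\label{eq:saw}
\Big\|\sum_j\frac{w_j}h\int_{t_j}^{t_{j+1}}(V_s-V_{t_j})\,ds\Big\|_{L^p}
=\Big\|\sum_jw_j\int_{t_j}^{t_{j+1}}\frac{t_{j+1}-s}h\,dV_s\Big\|_{L^p}
\le\frac{K_p\sqrt\ell}{k}.
\end{equation}
Next, let $Q(\cdot,\cdot)$ be the symmetric bilinear map with $Q(x,x)=Q(x)$.
The definition of $U$ gives $d\br U_s=2h^{-2}Q(y_sy_s^\top,C_s)\,ds$. On cell
$j$, insert \eqref{eq:ito} and replace $C$ by $C_{t_j}$. With
$\omega_j=\sup_{t_j\le s\le t_{j+1}}\|C_s-C_{t_j}\|$, we obtain
\begin{equation}\label{eq:cell}
\Delta^n_j\br U=\frac{Q(C_{t_j})}{k^2}
+\frac2h\int_{t_j}^{t_{j+1}}Q(U_s-U_{t_j},C_{t_j})\,ds+\omega_j\,O_*(\Delta).
\end{equation}

We turn to the lemma. At a cost of $O_*(h/k)$ we may assume that
$F((s-t_i)/h)$ is constant on each cell. The entries of $D$ and $\br M$ are of
three kinds.

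\emph{Entries that do not involve $U$.} These have a bounded density $\gamma_s$
that does not depend on $n$, and the claim follows from \eqref{eq:leb}.

\emph{The drift of $U$, and its brackets with $C^c$ and $W$.} Their densities
are sums of terms $\gamma_sy^a_s/h$, where $\gamma$ is an entry of $b$,
$\sigma\widetilde\sigma^\top$ or $\sigma$. By \eqref{eq:leb} and the
Cauchy--Schwarz inequality, replacing $\gamma_s$ by $\gamma_{[i]}$ costs
$o_*(h)$. What remains is $O_*(h^{3/2})$, by \eqref{eq:saw} with $V=X^a$ and
$\ell=4h$.

\emph{The bracket $\br U$.} Sum \eqref{eq:cell} over $i\le j<i+4k$, with the
weights given by $F$. Since $1/(kh)\to\theta^{-2}$, \eqref{eq:leb} shows that
the first terms add up to $h\theta^{-2}Q(C_{t_i})\int F+o_*(h)$. The second
terms add up to $O_*(h^{3/2})$ by \eqref{eq:saw}. The third terms add up to
$o_*(h)$, because $\omega_j=o_*(1)$.\qed

\subsection{Proof of Lemma \ref{lem:gauss}}

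A monomial of degree $p$ is a linear combination of $p$th powers of linear
forms. So we may assume that $F$ has one row and that $P_i(x)=x^p$ with
$p\le4$. Let $\xi_t=h^{-1/2}\int_0^tF((s-t_i)/h)\,dM_s$. By It\^o's formula,
the four processes in \eqref{eq:hermite} are local martingales. They vanish at
$t_i$, and they are true martingales because $\sup_t|\xi_t|$ and $\br\xi$ have
all moments. Their terminal values thus have $\E_i$-mean zero.

At the terminal time, $\xi=O_*(1)$, and $\br\xi=v_i+o_*(1)$ by
Lemma~\ref{lem:char}. Substituting this, we find in turn that $\E_i\xi$,
$\E_i\xi^2$, $\E_i\xi^3$ and $\E_i\xi^4$ equal $0$, $v_i$, $0$ and $3v_i^2$, up
to $o_*(1)$. These are the moments of $N(0,v_i)$.\qed

\subsection{Proof of Theorem \ref{thm:trunc}}

All cells and windows in this proof lie in $[0,T]$.

\emph{Step 1: price jumps.} The inequalities in \eqref{eq:rates} are strict, so
we may increase $r$ slightly and assume $r>0$. For vectors $x,z$ with
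$\|x\|\le u/2$,
\[
\big\|(x+z)(x+z)^\top1_{\{\|x+z\|\le u\}}-xx^\top\big\|
\le3u\,(\|z\|\wedge u)\le3u^{2-r}\|z\|^r.
\]
Indeed, the indicator equals one if $\|z\|\le u/2$, and in any case the left
side is at most $5u^2/4$.

Apply this with $x=\Delta^n_jX$, $z=\Delta^n_j(Y-X)$ and $u=u_n$. Since
$\Delta^n_jX=O_*(\sqrt\Delta)$ and $\varpi<1/2$, Lemma~\ref{lem:avg}(a) gives
$\max_j\|\Delta^n_jX\|\le u_n/2$ with probability tending to one. Since $r<1$,
\[
\sum_j\|\Delta^n_j(Y-X)\|^r\le\sum_{s\le T}\|Y_s-Y_{s-}\|^r,
\]
which is almost surely finite by Assumption~\ref{ass}. Each cell belongs to at
most $k$ windows, and $(2-r)\varpi>3/4$. Therefore
\begin{equation}\label{eq:price}
\max_i\|\Ch_i-\Ch'_i\|+\frac1k\sum_i\|\Ch_i-\Ch'_i\|
=O_p\big(u_n^{2-r}/h\big)=o_p(\sqrt h).
\end{equation}
In \eqref{eq:ito} we have $U_{t_i+h}-U_{t_i}=O_*(\sqrt h)$, while
$u_n'\asymp h^{2\varpi'}$ with $2\varpi'<1/2$. So Lemma~\ref{lem:avg}(a) and
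\eqref{eq:price} give
\begin{equation}\label{eq:unif}
\max_i\Big\|\Ch_i-\frac1h\int_{t_i}^{t_i+h}C_s\,ds\Big\|=o_p(u_n').
\end{equation}
The averages of $C$ lie in the convex set $\mathcal K$, which justifies the
cutoff in Section~\ref{sec:notation}. The function $\Phi$ is Lipschitz on
bounded sets, uniformly in $n$. By \eqref{eq:price}, replacing
$\Phi(\Ch_i,\Ch_{i+k})$ with $\Phi(\Ch'_i,\Ch'_{i+k})$ in \eqref{eq:est} costs
$o_p(\sqrt h)$.

\emph{Step 2: volatility jumps.} By \eqref{eq:unif}, and by
Lemma~\ref{lem:avg}(a) applied to the oscillation of $C^c$ over intervals of
length $3h$,
\[
\Ch_{i+k}-\Ch_{i-k}
=\frac1h\int_{t_i-h}^{t_i}\big(J^\sigma_{s+2h}-J^\sigma_s\big)\,ds+o_p(u_n'),
\]
uniformly in $i$. With probability tending to one, all these remainders are
smaller than $u_n'$, and the finitely many jumps of $C$ in $[0,T]$ are larger
than $2u_n'$ and more than $3h$ apart. On that event, $A_i$ holds if $C$ has no
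jump in $(t_i-h,t_i+2h]$. It fails if $C$ jumps in $(t_i,t_i+h]$, because the
average above then equals the jump.

Consequently $A_i\cap A_{i+k}$ excludes a jump in $(t_i,t_i+2h]$, and by
\eqref{eq:rep} it implies $\Phi(\Ch'_i,\Ch'_{i+k})=\vartheta_i$. Moreover,
$A_i\cap A_{i+k}$ fails for at most $4k$ indices per jump. Since
$|\vartheta_i|\le K(\|\lambda_i\|^2+1/k)=O_*(h)$, removing the indicators costs
$O_p(1)\max_i|\vartheta_i|=o_p(\sqrt h)$.\qed

\subsection{Proof of Theorem \ref{thm:mart}}\label{sec:mart}

Let $C^i_s=C_{t_i}+C^c_s-C^c_{t_i}$, which is $C_s$ without the jumps after
$t_i$. Write $\vartheta_i=\psi_i+\eta_i+\rho_i$, where
\[
\eta_i=\int\tr\big(\Lambda(C^i_s)\,d\br{m_i}_s\big)-\frac2kB(C_{t_i}).
\]
We show that the $\rho_i$ are negligible and that the $\eta_i$ add up to the
estimand.

\emph{Step 1: the remainders.} The second derivatives of $H$ and $G$, and the
first derivatives of $\Lambda$ and $B$, are bounded and uniformly continuous.
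With $x=C_{t_i}$, Taylor's formula therefore gives
\begin{align*}
H(x+\nu_i+\lambda_i)-H(x+\nu_i)&=\nabla H(x)^\top\lambda_i
+(\nu_i+\tfrac12\lambda_i)^\top\nabla^2H(x)\lambda_i+o_*(h),\\
\nabla H(x+\nu_i)^\top\lambda_i&=\nabla H(x)^\top\lambda_i
+\nu_i^\top\nabla^2H(x)\lambda_i+o_*(h),
\end{align*}
and likewise for $G$. Use the first line for AN and the second for LIN. In both
cases
\[
\vartheta_i=\lambda_i^\top\Lambda_i\lambda_i+P_i(\nu_i,\lambda_i)
-\frac2kB(x)-\frac2k\nabla B(x)^\top\nu_i+o_*(h^{3/2}),
\]
where $P_i$ is a homogeneous cubic polynomial with bounded
$\mathcal F_{t_i}$-measurable coefficients. In the same way,
\[
\sup_{t_i\le s\le t_i+2h}\|\Lambda(C^i_s)-\Lambda_i-L_i(s)\|=o_*(\sqrt h),
\qquad
L_i(s)=\sum_{a,b}\partial_{ab}\Lambda(x)\int_{t_i}^s(\widetilde\sigma_v\,dW_v)^{ab}.
\]
Now substitute $\lambda_i=m_i+D_i(F^\lambda)$ and $\nu_i=M_i(F^\nu)+O_*(h)$,
and subtract $\psi_i+\eta_i$. This leaves
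\begin{align*}
\rho_i={}&P_i\big(M_i(F^\nu),m_i\big)-\frac2k\nabla B(x)^\top M_i(F^\nu)\\
&+2m_i^\top\Lambda_iD_i(F^\lambda)-\int\tr\big(L_i(s)\,d\br{m_i}_s\big)
+o_*(h^{3/2}).
\end{align*}
Each of the four terms is $O_*(h^{3/2})$. The first has conditional mean
$o_*(h^{3/2})$ by Lemma~\ref{lem:gauss}, and the second has conditional mean
zero. Since $L_i$ is a martingale, integration by parts shows that the integral
has the same conditional mean as $\tr(L_i(t_i+2h)\br{m_i})$. By
Lemma~\ref{lem:char}, both $D_i(F^\lambda)$ and $\br{m_i}$ are within $o_*(h)$
of $\mathcal F_{t_i}$-measurable variables. They multiply $m_i$ and
$L_i(t_i+2h)$, which are $O_*(\sqrt h)$ and conditionally centered.

Thus $\rho_i=O_*(h^{3/2})$ and $\E_i\rho_i=o_*(h^{3/2})$. As $\rho_i$ is
$\mathcal F_{t_i+2h}$-measurable, Lemma~\ref{lem:avg}(b) gives
\[
\frac1k\sum_{i\in I}\rho_i=\sqrt h\;\Delta\sum_{i\in I}h^{-3/2}\rho_i
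=o_p(\sqrt h).
\]

\emph{Step 2: the centering.} Replacing $C^i_s$ by $C_s$ changes only $O_p(k)$
of the $\eta_i$, each by $O_*(h)$. By Lemma~\ref{lem:avg}(a), this changes
$k^{-1}\sum\eta_i$ by $o_p(\sqrt h)$. With $f$ and $g$ evaluated at
$(s-t_i)/h$,
\[
d\br{m_i}_s=f^2\,d\br U_s+fg\,\big(d\br{U,C^c}_s+d\br{C^c,U}_s\big)
+g^2\,\Cb_s\,ds .
\]
Apply $k^{-1}\sum_{i\in I}$ to the three weights $f^2$, $fg$ and $g^2$. For
$s\in[3h,T-3h]$ the results are Riemann sums, within $K/k$ of $\int f^2=2$,
$\int fg=0$ and $\int g^2=2/3$. They are bounded on the rest of $[0,T]$, which
contributes $O_p(h)$, and they vanish after $T$. Hence
\begin{equation}\label{eq:center}
\frac3{2k}\sum_{i\in I}\eta_i=\Theta
+3\Big[\int_0^T\tr\big(\Lambda(C_s)\,d\br U_s\big)
-\frac1{k^2}\sum_{j\in I}B(C_{t_j})\Big]+o_p(\sqrt h).
\end{equation}

It remains to bound the square bracket. The part of $[0,T]$ outside the cells
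$j\in I$ contributes $O_p(h)$. On cell $j\in I$, replace $\Lambda(C_s)$ by
$\Lambda_j$, at a cost of $\omega_jO_*(\Delta)$, and use \eqref{eq:cell}. Its
first term cancels $k^{-2}B(C_{t_j})$ exactly. Its second terms add up to
$O_p(h)$ by \eqref{eq:saw}. Finally, $\sum_j\omega_jO_*(\Delta)=O_p(h)$: on
cells where $C$ does not jump, $\omega_j$ is bounded by the oscillation of
$C^c$, which is $O_*(h)$, and the finitely many other cells contribute $o_p(h)$
by Lemma~\ref{lem:avg}(a). So the square bracket in \eqref{eq:center} is
$O_p(h)$, and the theorem follows.\qed

\end{document}
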